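# Optimal-Time Algorithms for Higher Central Moments of Interval Data with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ observations are known only up to intervals, their central moment $M_m$ is also known only up to an interval. We study the cost of computing this interval exactly, for fixed $m\ge3$, with arithmetic operations and roots of bounded-degree polynomials counted as single steps.

Suppose that no point lies in $C$ of the data intervals, where $C$ is fixed. For this case, Kreinovich, Longpré, Ferson, and Ginzburg gave a cubic-time algorithm for odd $m$ and a quadratic-time algorithm for even $m$. We show that for odd $m$, linear time suffices. For even $m$, the upper endpoint has complexity $\Theta(n\log n)$ in the algebraic computation tree model, and the lower endpoint takes linear time with no assumption on the data.

For arbitrary data, we give an algorithm whose time is almost linear in the number of nested subfamilies of the intervals. We also prove that, for arbitrary data, computing the upper endpoint is NP-hard for every $m\ge3$.

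## 1 Formulation of the Problem

**Moments of imprecise data.** The shape of a sample $x=(x_1,\ldots,x_n)$ is commonly summarized by its central moments
$$M_m=\frac1n\sum_{i=1}^n(x_i-E)^m,\qquad\text{where } E=\frac1n\sum_{i=1}^n x_i .$$
Skewness is based on $M_3$, and kurtosis on $M_4$. Measurement error, censoring, or privacy protection may leave us with only an interval $\mathbf x_i=[a_i,b_i]$, $a_i\le b_i$, for each $x_i$. We then need the minimum $\underline M_m$ and the maximum $\overline M_m$ of $M_m$ over the box $\mathbf x_1\times\ldots\times\mathbf x_n$.

Following [8], we call the intervals *$C$-wise disjoint* if no point belongs to $C$ of them. A family of intervals has the *no-subset property* if none of them lies in the interior of another. Intervals of equal width, such as those produced by one measuring instrument, have this property.

**What is known for the variance.** Computing $\overline M_2$ is NP-hard [4]. Linear time suffices for $\underline M_2$, and also for $\overline M_2$ under the no-subset property [12]. Other tractable cases are treated in [3, 13].

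**What is known for higher moments.** Kreinovich, Longpré, Ferson, and Ginzburg [8] showed that for even $m$, one can compute $\underline M_m$ in time $O(n^2)$ and $\overline M_m$ in time $O(2^n)$. For $C$-wise disjoint intervals, they compute $\overline M_m$ in time $O(n^2)$ for even $m$, and both endpoints in time $O(n^3)$ for odd $m$. To our knowledge, these bounds have not been improved for general $m$ and $C$.

For $m=3$, time $O(n^{2k})$ is known when the data split into $k$ no-subset families; see [9, 10]. Odd moments have also been studied in the privacy case, where all intervals are cells of one partition [6, 11]; we claim no priority for that special case. We know of no earlier hardness result for $m\ge3$.

**What we prove.** In the following table, $m\ge3$, $C$, and $k$ are fixed.

| Endpoints | Data | Earlier | This paper |
|---|---|---|---|
| both, odd $m$ | $C$-wise disjoint | $O(n^3)$ | $O(n)$ |
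| upper, even $m$ | $C$-wise disjoint | $O(n^2)$ | $\Theta(n\log n)$ |
| lower, even $m$ | arbitrary | $O(n^2)$ | $O(n)$ |
| both, odd $m$ | $k$ no-subset families | $O(n^{2k})$ for $m=3$ | $O(n^k\log n)$ |
| upper, all $m$; lower, odd $m$ | arbitrary | | NP-hard |

The first three new bounds are optimal in $n$, and the first is our main result. Thus, under bounded overlap, odd moments are asymptotically easier than even ones, although the earlier bounds suggested the opposite.

We borrow the first-order conditions and their description by thresholds from [8]. Replacing sorting by median selection comes from [12]. Ordering an optimal sample by exchanges, and updating sums one coordinate at a time, are known from work on the variance [3, 10, 13]. The main new ingredient is a comparison between two pairs of thresholds (Lemma 3).

**Conventions.** Constants in $O(\cdot)$ may depend on $m$. As in [8], an arithmetic operation, a comparison, or finding the real roots of a polynomial of bounded degree is one step. We assume $n\ge3$. For odd $m$, the substitution $x\to-x$ exchanges the two endpoints, so we only describe how to compute $\overline M_m$.

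Let $c_i(\alpha)$ be the point of $\mathbf x_i$ nearest to $\alpha$. For $U\subseteq\{1,\ldots,n\}$, define the sample $x(U,\alpha)$ by
$$x_i=b_i\ \text{ for } i\in U,\qquad x_i=c_i(\alpha)\ \text{ for } i\notin U .$$
In particular, $x(U,-\infty)$ is a vertex of the box. Put $\rho=M_{m-1}^{1/(m-1)}$, taking the real root for even $m$ and the non-negative root for odd $m$. For odd $m$, we have $\rho=\|x-E\|$, where
$$\|v\|=\Big(\frac1n\sum_i|v_i|^{m-1}\Big)^{1/(m-1)}$$
and a scalar is identified with a constant vector.

## 2 First Result: Computing $\underline M_m$ for Even $m$ in Linear Time

**Theorem 1.** *For every even $m$ and arbitrary intervals, $\underline M_m$ can be computed in time $O(n)$.*

Let $g(\alpha)=(\alpha-E)^{m-1}-M_{m-1}$, evaluated at $x(\varnothing,\alpha)$. The algorithm has three steps.

- By bisection at medians, find neighbors $e<e'$ among the endpoints $a_i,b_i$ and $\pm\infty$ such that $g(e)<0\le g(e')$.
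- Between them, $g$ is a polynomial. Find a root $\alpha\in(e,e']$.
- Return $M_m(x(\varnothing,\alpha))$.

All proofs are collected in Section 7.

## 3 Second Result: Computing $\overline M_m$ for Arbitrary Intervals

**Definition 1.** *A set of indices is* nested *if, for every two of its members, one of the two intervals lies in the interior of the other. Let $A$ be the number of nested sets, including the empty set and the singletons.*

**Theorem 2.** *For arbitrary intervals, $\overline M_m$ can be computed in time $O(n\log n+A)$ for even $m\ge2$, and in time $O(A\log n)$ for odd $m\ge3$.*

We always have $n+1\le A\le2^n$. Two special cases are of interest.

- For $C$-wise disjoint intervals, $A\le1+2^{C-2}n$. Indeed, the innermost member of a nested set lies in at most $C-2$ other intervals.
- For a union of $k$ no-subset families, $A\le(n/k+1)^k$. Indeed, a nested set has at most one member in each family.

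For odd $m$, define
$$\varphi_U(\alpha)=\rho-(E-\alpha),\quad\text{evaluated at } x(U,\alpha).$$
Lemma 2 shows that this function has a least zero $\alpha_U$. The algorithm is the following.

- Renumber the pairs $(a_i,b_i)$ in lexicographic order. Call $U$ an *upper set* if $l\in U$, $l<j$, and $b_l\le b_j$ together imply $j\in U$.
- Generate all upper sets $U$. For each of them:
  - if $m$ is even, record $M_m(x(U,-\infty))$;
  - if $m$ is odd, record $M_m(x(U,\alpha_U))$.
- Return the largest recorded value.

For three copies of $[-1,1]$, there are four upper sets. For $m=4$, we obtain $\overline M_4=32/27$. For $m=3$, we obtain $\overline M_3=16/27$, attained at $(-1,-1,1)$; this corrects the value $80/81$ printed in [8].

## 4 Third Result: Computing $\underline M_m$ and $\overline M_m$ for Odd $m$ in Linear Time (Case of Bounded Overlap)

**Theorem 3.** *Let $m\ge3$ be odd, $C\ge2$, and $n\ge2C$. For $C$-wise disjoint intervals, both $\underline M_m$ and $\overline M_m$ can be computed in time $O(2^Cn)$.*

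For fixed $C$, the cases $n<2C$ have bounded size and are covered by Theorem 2.

A *state* of the algorithm is a pair $(F,R)$ of disjoint index sets. The indices in $F$ are *free*. The indices in $R$ have been assigned to $U$, and the remaining indices have been excluded from $U$. In a given state, put $V(\beta)=\{i\in F:a_i\ge\beta\}$ and
$$f(\alpha,\beta)=E(x(R,\alpha))+\frac1n\sum_{i\in V(\beta)}(b_i-a_i)-\frac{\alpha+\beta}2,$$
$$h(\alpha,\beta)=\Big\|x(R\cup V(\beta),\alpha)-\frac{\alpha+\beta}2\Big\|-\frac{\beta-\alpha}2\qquad(\alpha\le\beta).$$
For $\alpha>\beta$, put $h(\alpha,\beta)=1$. We will see that $f(\cdot,\beta)$ has exactly one zero $\alpha(\beta)$. Let $G(\beta)=h(\alpha(\beta),\beta)$, with $G(-\infty)=1$ and $G(+\infty)=-1$.

The algorithm is recursive.

- Start at depth $0$, with $F=\{1,\ldots,n\}$ and $R=\varnothing$.
- In each state:
  - Find neighbors $s<t$ in $\{a_i:i\in F\}\cup\{\pm\infty\}$ such that $G(s)\ge0>G(t)$.
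  - For $U=R\cup\{i\in F:a_i>s\}$, record $M_m(x(U,\alpha_U))$.
  - If the depth is less than $C-1$ and some free index has $a_i\le s$, let $j$ be such an index with the largest $b_j$. Process the two states $(F\setminus\{j\},R)$ and $(F\setminus\{j\},R\cup\{j\})$ at the next depth.
- Return the largest recorded value.

The proof explains how to process each state in linear time.

## 5 Fourth Result: For Even $m\ge4$, Time $n\log n$ Is Necessary

An algebraic computation tree uses real constants, arithmetic operations, square roots, and comparisons [1]. For even $m$, the algorithm of Theorem 2 needs no roots, so it belongs to this model. For $C$-wise disjoint intervals with fixed $C$, it takes time $O(n\log n)$.

**Theorem 4.** *Let $m\ge4$ be even. Every algebraic computation tree that computes $\overline M_m$ for all families of $n$ pairwise disjoint intervals has depth $\Omega(n\log n)$.*

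So the linear-time result of [12] for the variance does not extend to any higher even moment.

## 6 Fifth Result: The General Problem Is NP-Hard

**Theorem 5.** *For every fixed $m\ge3$, it is NP-hard to decide, given intervals with rational endpoints and a rational $\theta$, whether $\overline M_m\ge\theta$. Consequently, for odd $m\ge3$, computing $\underline M_m$ is also NP-hard.*

Our reduction turns a Partition instance with $N$ numbers into $O(N)$ intervals. Under the Exponential Time Hypothesis, Partition cannot be solved in time $2^{o(N)}$ times a polynomial in the input length [7]. Any $n$ intervals are $(n+1)$-wise disjoint. Hence, under that hypothesis, no algorithm for this decision problem runs in time $2^{o(C)}$ times a polynomial in the input length.

## 7 Proofs

**Common tools.** Direct differentiation gives, as in [8],
$$\frac{\partial M_m}{\partial x_i}=\frac mn\big((x_i-E)^{m-1}-M_{m-1}\big),\tag1$$
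$$\frac{\partial^2M_m}{\partial x_i^2}=\frac{m(m-1)}{n^2}\big((n-2)(x_i-E)^{m-2}+M_{m-2}\big).\tag2$$

The moments of order at most $m$ about any given point can be computed in constant time from the power sums $\sum x_i^r$, $r\le m$. Writing $[\cdot]$ for an indicator, we have
$$c_i(\alpha)^r=a_i^r+[a_i\le\alpha](\alpha^r-a_i^r)-[b_i\le\alpha](\alpha^r-b_i^r).\tag3$$
Give the weight $(1,e,\ldots,e^m)$ to each left endpoint $e$ of an interval with index outside $U$, and the weight $-(1,e,\ldots,e^m)$ to each such right endpoint. By (3), the power sums of $x(U,\alpha)$ are determined by those of $x(U,-\infty)$ and the total weight of the endpoints $\le\alpha$. We call this total the *prefix sum*. Between neighboring endpoints, the power sums are polynomials in $\alpha$ of degree at most $m$.

A *median bisection* of an unsorted weighted list keeps an open window, initially the whole line, and the total weight to its left. At each step, it computes the median of the members inside the window and the prefix sums just before and at this median. It then moves one end of the window to the median. By linear-time selection [2], a step takes time linear in the number of members inside the window. This number at least halves at each step, so the whole bisection takes linear time.

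**Proof of Theorem 1.** The function $g$ is continuous and tends to $\pm\infty$ as $\alpha\to\pm\infty$. A median bisection therefore finds $e$ and $e'$ in time $O(n)$. Between them, $g$ is a nonzero polynomial that has a root $\alpha$.

At $x(\varnothing,\alpha)$, we have $M_{m-1}=(\alpha-E)^{m-1}$. Since $m-1$ is odd, the derivative (1) has the sign of $x_i-\alpha$. If this sign is positive, then $x_i=a_i$; if it is negative, then $x_i=b_i$. So no feasible direction has a negative derivative. For even $m$, the function $M_m$ is convex, so this point is a global minimum. The theorem is proved.

**Proof of Theorem 2.** We first describe a maximizer.

**Lemma 1.** *There are a maximizer $x^*$ and an upper set $U^*$ with the following properties, where $\alpha^*=E(x^*)-\rho(x^*)$ and $\beta^*=E(x^*)+\rho(x^*)$.*

- *For even $m$, $x^*=x(U^*,-\infty)$.*
- *For odd $m$, $x^*=x(U^*,\alpha^*)$, and thus $\varphi_{U^*}(\alpha^*)=0$.*
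- *For odd $m$ and non-constant $x^*$, $U^*=\{i:x_i^*\ge\beta^*\}$.*

*Proof.* Among all maximizers, choose $x^*$ with the largest $\sum i\,x_i^*$. If $l<j$ and $b_l\le b_j$, then $x_l^*\le x_j^*$. Otherwise, we would have $a_l\le a_j\le x_j^*<x_l^*\le b_l\le b_j$. Exchanging the two values would then be feasible, would preserve $M_m$, and would increase $\sum i\,x_i^*$.

Suppose that $x^*$ is constant. For odd $m$, take $U^*=\varnothing$. For even $m$, we have $\overline M_m=0$, so every point of the box is a maximizer, and we replace $x^*$ by $x(\varnothing,-\infty)$.

Now let $x^*$ be non-constant, and put $U^*=\{i:x_i^*\ge\beta^*\}$. By the first paragraph, this is an upper set.

If $x_i^*>\beta^*$, then (1) is positive, so $x_i^*=b_i$. If $x_i^*=\beta^*$, then (1) is zero, and we claim that (2) is positive. For even $m$, this holds because $M_{m-2}>0$. For odd $m$, we have $x_i^*-E=\rho>0$, and the power mean inequality gives
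$$M_{m-2}>-\frac1n\sum_j|x_j^*-E|^{m-2}\ge-\rho^{m-2}.$$
Since $n\ge3$, the claim follows. So $x_i^*=b_i$ for all $i\in U^*$.

Finally, let $x_i^*<\beta^*$. For even $m$, (1) is negative, so $x_i^*=a_i$. For odd $m$, (1) is positive if $x_i^*<\alpha^*$, which forces $x_i^*=b_i$. It is negative if $x_i^*>\alpha^*$, which forces $x_i^*=a_i$. In these two cases, and also when $x_i^*=\alpha^*$, we get $x_i^*=c_i(\alpha^*)$. ∎

**Lemma 2.** *Let $m$ be odd, and let $U$ be any index set. Then $\{\alpha:\varphi_U(\alpha)<0\}$ is a half-line $(-\infty,\alpha_U)$ with $\varphi_U(\alpha_U)=0$. Every zero $\alpha'$ of $\varphi_U$ satisfies $M_m(x(U,\alpha'))\le M_m(x(U,\alpha_U))$.*

*Proof.* The function $\varphi_U$ is continuous and tends to $\pm\infty$ as $\alpha\to\pm\infty$. Consider a segment between neighboring endpoints, allowing $\pm\infty$. On it, a fixed set $Q$ of $qn$ coordinates is equal to $\alpha$, and the other coordinates are constant. Thus $\alpha-E$ has slope $1-q\ge0$.

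Suppose that $q\le1/2$. Increasing $\alpha$ by $\delta$ adds $\delta(\mathbf 1_Q-q)$ to $x-E$, and this vector has norm at most $(1-q)\delta$. So $\rho$ decreases by at most $(1-q)\delta$, and $\varphi_U$ is non-decreasing on the segment.

Suppose that $q>1/2$. Then $\varphi_U\ge0$ on the whole segment. This is clear where $\alpha\ge E$. Where $\alpha<E$, it is the classical mean–median inequality:
$$\rho\ge\frac1n\sum_i|x_i-E|=\frac2n\sum_i\max(E-x_i,0)\ge2q(E-\alpha)\ge E-\alpha .$$

Hence, once $\varphi_U$ becomes non-negative, it stays non-negative. This proves the first statement.

On $[\alpha_U,\alpha']$, we have $E-\alpha\le\rho$. We also have $E-\alpha\ge0$ there, because $E-\alpha$ is non-increasing and is non-negative at $\alpha'$. By (1), on each segment of this range,
$$\frac{dM_m}{d\alpha}=qm\big((E-\alpha)^{m-1}-\rho^{m-1}\big)\le0 .$$
This proves the second statement. ∎

Every recorded value is attained in the box. By Lemmas 1 and 2, the value recorded for $U^*$ is $\overline M_m$. So the algorithm is correct, and it remains to bound its time.

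*Generating the upper sets.* Let $L_j$ be the increasing list of all $l<j$ with $b_l>b_j$. Because of the lexicographic order, these are exactly the intervals that contain $\mathbf x_j$ in their interior.

To build the lists, process the indices by decreasing $b_j$, breaking ties by decreasing $j$. Insert each index into a linked list ordered by index, scanning from the head. The scan for $j$ passes exactly over $L_j$. The total time is $O(n\log n+A)$. We also put $L_{n+1}=(1,\ldots,n)$.

We now decide on the indices from right to left. We keep a *guard* $j$, which has the largest $b_j$ among the indices excluded from $U$ so far. Initially, the guard is $n+1$, and we are at the last member of $L_{n+1}$.

An undecided index outside $L_j$ must be excluded, by the definition of an upper set. For the current member $l$ of $L_j$, both choices are allowed:

- add $l$ to $U$, and go to its predecessor in $L_j$; or
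- exclude $l$, make it the guard, and go to the last member of $L_l$.

We stop when the required member does not exist. The result is a full binary tree whose leaves are the upper sets. The leaves also correspond bijectively to the sequences of guards, that is, to the nested sets. So a depth-first traversal takes $O(A)$ steps, each of which changes $U$ by at most one element.

*Evaluating the candidates.* For even $m$, each step updates the power sums in constant time.

For odd $m$, we also keep a balanced tree over the sorted endpoints, with the total weight of each subtree stored at its root. A change of $U$ costs $O(\log n)$. One descent through this tree finds neighbors $e<e'$ with $\varphi_U(e)<0\le\varphi_U(e')$, again in time $O(\log n)$. By Lemma 2, $\alpha_U$ is the least root in $(e,e']$ of the polynomial $(E-\alpha)^{m-1}-M_{m-1}$. This polynomial is positive to the left of $\alpha_U$, so it is not identically zero. The theorem is proved.

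**Proof of Theorem 3.** Fix a state $(F,R)$. Call a triple $T=(U,\alpha,\beta)$ *admissible* if:

- $\alpha\le\beta$ and $U\setminus F=R$;
- $b_i\ge\beta$ for all $i\in F\cap U$;
- $a_i\le\beta$ for all $i\in F\setminus U$.

With $x=x(U,\alpha)$, $\gamma=(\alpha+\beta)/2$, and $d=(\beta-\alpha)/2$, put
$$f(T)=E(x)-\gamma,\qquad h(T)=\|x-\gamma\|-d .$$
For $\alpha\le\beta$, the triple $(R\cup V(\beta),\alpha,\beta)$ is admissible. Its values are $f(\alpha,\beta)$ and $h(\alpha,\beta)$, because $c_i(\alpha)=a_i$ for $i\in V(\beta)$.

**Lemma 3.** *Let $T=(U,\alpha,\beta)$ and $T'=(U',\alpha',\beta')$ be admissible, with $U'\subseteq U$ and $\beta\le\beta'$.*

*(a) If $\alpha'\ge\alpha$, then $f(T')\le f(T)$. The inequality is strict unless $(\alpha',\beta')=(\alpha,\beta)$.*

*(b) If $\alpha'\le\alpha$, then $h(T')\le h(T)$. The inequality is strict if $\alpha'<\alpha$ and $\beta<\beta'$.*

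*Proof.* (a) For every $i$, we have $x_i'\le x_i+c_i(\alpha')-c_i(\alpha)$. Every point lies in at most $C-1$ intervals, so
$$\frac1n\sum_i\big(c_i(\alpha')-c_i(\alpha)\big)\le\frac{C-1}n(\alpha'-\alpha).\tag4$$
Since $(C-1)/n<1/2$ and $\gamma'-\gamma=\frac12(\alpha'-\alpha)+\frac12(\beta'-\beta)$, the statement follows.

(b) Put $\eta=d'-d$. Then $\eta\ge|\gamma'-\gamma|$, with strict inequality if $\alpha'<\alpha$ and $\beta<\beta'$. We claim that for every $i$,
$$|x_i'-\gamma'|\le|x_i-\gamma|+\eta .\tag5$$
If $x_i'=x_i$, this is the triangle inequality. If $x_i'\ne x_i$, there are two cases.

- If $i\notin U$, then $c_i(\alpha')<c_i(\alpha)$, so $\alpha'\le x_i'<x_i\le\alpha$.
- If $i\in U\setminus U'$, then $i$ is free, so $x_i=b_i\ge\beta$ and $a_i\le\beta'$. Hence $x_i'=\max(a_i,\alpha')\in[\alpha',\beta']$.

In both cases, $|x_i-\gamma|\ge d$ and $|x_i'-\gamma'|\le d'$, which proves (5). Minkowski's inequality now gives $\|x'-\gamma'\|\le\|x-\gamma\|+\eta$, that is, $h(T')\le h(T)$.

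For strictness, note that $n>2(C-1)$, so some interval $\mathbf x_i$ contains neither $\alpha'$ nor $\beta'$. For this $i$, inequality (5) is strict. Indeed, if $x_i'=x_i$, we use $\eta>|\gamma'-\gamma|$; otherwise, we use $|x_i'-\gamma'|<d'$. So the inequality between the norms is strict as well. ∎

We will use two consequences, both valid on the whole plane.

- **(P1)** The function $f(\alpha,\beta)$ is strictly decreasing in each argument. It is continuous in $\alpha$ and tends to $\mp\infty$ as $\alpha\to\pm\infty$. This follows from its definition and (4). In particular, $\alpha(\beta)$ is well defined.
- **(P2)** If $h(\alpha,\beta)<0$, $\alpha'\le\alpha$, and $\beta'\ge\beta$, then $h(\alpha',\beta')<0$. Indeed, $h(\alpha,\beta)<0$ forces $\alpha\le\beta$, so Lemma 3(b) applies.

*Correctness.* Take $x^*,U^*,\alpha^*,\beta^*$ from Lemma 1; we no longer need the renumbering. The intervals have no common point, so $x^*$ is non-constant and $U^*=\{i:x_i^*\ge\beta^*\}$.

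Call a state *consistent* if $U^*\setminus F=R$. In a consistent state, $T^*=(U^*,\alpha^*,\beta^*)$ is admissible and $f(T^*)=h(T^*)=0$. We claim that in such a state, for every real $\beta$:

1. if $G(\beta)\ge0$, then $\beta^*\ge\beta$;
2. if $G(\beta)<0$, then either $\beta^*<\beta$, or some free interval with $a_i<\beta$ contains $\beta^*$.

To prove (1), suppose that $\beta^*<\beta$. Then $R\cup V(\beta)\subseteq U^*$. Lemma 3(a) gives $f(\alpha^*,\beta)<0$, so $\alpha(\beta)<\alpha^*$. The strict form of Lemma 3(b) then gives $G(\beta)<h(T^*)=0$.

To prove (2), suppose that $G(\beta)<0$ and both alternatives fail. Then $\beta^*\ge\beta$, and every free interval with $a_i<\beta$ has $b_i<\beta^*$. So $U^*\subseteq R\cup V(\beta)$. Also, $G(\beta)<0$ implies $\alpha(\beta)\le\beta$, so the triple $(R\cup V(\beta),\alpha(\beta),\beta)$ is admissible. We compare it with $T^*$.

- If $\alpha^*>\alpha(\beta)$, then Lemma 3(a) gives $f(T^*)<0$.
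- If $\alpha^*\le\alpha(\beta)$, then Lemma 3(b) gives $h(T^*)\le G(\beta)<0$.

Both conclusions are false, which proves (2).

Now apply the two claims to the neighbors $s<t$ found by the algorithm. We get $\beta^*\ge s$. We also get that either $\beta^*<t$, or some free interval with $a_i\le s$ contains $\beta^*$. There are two cases.

- *No free interval contains $\beta^*$.* Then $s\le\beta^*<t$. The free intervals with $a_i\le s$ lie to the left of $\beta^*$, and the other free intervals lie to its right. So $U^*=R\cup\{i\in F:a_i>s\}$. By Lemma 2, this state records $\overline M_m$.
- *Some free interval contains $\beta^*$.* Then one with $a_i\le s$ does: if $\beta^*<t$, every free interval containing $\beta^*$ has $a_i<t$, and hence $a_i\le s$. So the index $j$ described in the algorithm satisfies $a_j\le s\le\beta^*\le b_j$. One of the two states obtained by removing $j$ from $F$ is consistent.

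The initial state is consistent. Each occurrence of the second case removes from $F$ an interval that contains $\beta^*$, and there are at most $C-1$ such intervals. So the first case occurs at depth at most $C-1$, and the algorithm is correct.

*Running time.* There are fewer than $2^C$ states. In each of them, $\alpha_U$ is found in time $O(n)$ by a median bisection on the sign of $\varphi_U$, followed by solving one polynomial equation. It remains to find $s$ and $t$ in time $O(n)$.

We interleave two median bisections.

- The *$\beta$-bisection* runs over the free left endpoints $a_i$, with weights $(b_i^r-a_i^r)_{r\le m}$. Its window $(s,t)$ satisfies $G(s)\ge0>G(t)$.
- The *$\alpha$-bisection* runs over all endpoints, with the weights that describe $x(R,\alpha)$. Its window $(\alpha_-,\alpha_+)$ satisfies, for all real $\beta$,
$$\alpha(\beta)\le\alpha_-\ \Rightarrow\ G(\beta)<0,\qquad\alpha(\beta)\ge\alpha_+\ \Rightarrow\ G(\beta)\ge0 .\tag6$$

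For $\alpha\le\beta$, the $r$-th power sum of $x(R\cup V(\beta),\alpha)$ is that of $x(R,\alpha)$ plus $\sum_{i\in V(\beta)}(b_i^r-a_i^r)$. So the sums stored at the two current medians $\alpha_0$ and $\beta_0$ give the signs of $f_0=f(\alpha_0,\beta_0)$ and $h_0=h(\alpha_0,\beta_0)$ in constant time. By (P1) and (P2), each combination of signs lets us advance one of the bisections.

- **$f_0\ge0$, $h_0\ge0$.** Here $\alpha(\beta_0)\ge\alpha_0$, so $G(\beta_0)<0$ would imply $h_0<0$. Set $s:=\beta_0$.
- **$f_0\le0$, $h_0<0$.** Here $\alpha(\beta_0)\le\alpha_0$, so $G(\beta_0)<0$. Set $t:=\beta_0$.
- **$f_0>0$, $h_0<0$.** If $\alpha(\beta)\le\alpha_0$, then $f(\alpha_0,\beta)\le0<f_0$. So $\beta>\beta_0$, and hence $G(\beta)<0$. Set $\alpha_-:=\alpha_0$.
- **$f_0<0$, $h_0\ge0$.** If $\alpha(\beta)\ge\alpha_0$, then $f(\alpha_0,\beta)\ge0>f_0$. So $\beta<\beta_0$, and $G(\beta)<0$ would imply $h_0<0$. Set $\alpha_+:=\alpha_0$.

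Only the bisection that has advanced computes a new median and new sums. The other keeps its stored values.

Suppose that the $\alpha$-window runs out of endpoints first. Then $f(\cdot,\beta_0)$ is a known decreasing affine function on that window, and we compute the zero of this affine function. If the zero is inside the window, it equals $\alpha(\beta_0)$, and we evaluate the sign of $G(\beta_0)$ directly. Otherwise, (6) gives this sign. So the $\beta$-bisection can continue, with a constant-time test at each step.

We stop when the $\beta$-window contains no free left endpoint. The total cost is that of two median bisections, which is $O(n)$. The theorem is proved.

**Proof of Theorem 4.** We use Ben-Or's theorem [1]: an algebraic computation tree that decides membership in a subset of $\mathbb R^N$ with $K$ connected components has depth $\Omega(\log K-N)$.

Let $N=\lfloor n/2\rfloor-1$. For $w>0$, define $B>0$ by $B^{m-2}=n^2/((m-1)w)$; this is where we need $m>2$. To a vector $u\in\mathbb R^N$, we assign the following $n$ intervals:

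- the intervals $[u_i-w,u_i]$;
- the one-point intervals at each $-u_i$, at $B$, and at $-B$;
- if $n$ is odd, the one-point interval at $0$.

Consider the vertex at which the indices in $S\subseteq\{1,\ldots,N\}$ take their lower endpoints. There, $E=-|S|w/n$. Put $z_i=u_i^{m-1}$.

We expand $nM_m$ for fixed $n$, bounded $u$, and $w\to0$. The terms $\mp mEz_i$ coming from $u_i$ and $-u_i$ cancel. The points $\pm B$ contribute
$$2B^m+m(m-1)B^{m-2}E^2+O(w^3)=2B^m+mw|S|^2+O(w^3).$$
Therefore,
$$nM_m=2\sum_iu_i^m+2B^m+mw\Big(|S|^2-\sum_{i\in S}z_i\Big)+O(w^2).$$
By convexity, $\overline M_m$ is attained at a vertex. Hence, uniformly on bounded sets,
$$Q_w(u):=\frac{n\overline M_m-2\sum u_i^m-2B^m}{mw}\ \longrightarrow\ Q(u):=\max_S\Big(|S|^2-\sum_{i\in S}z_i\Big)\ge0 .$$

Define the continuous non-negative function
$$Z(u)=Q(u)+\Big|\sum_iz_i-N^2\Big|+\Big|\sum_iz_i^2-\sum_{i=1}^N(2i-1)^2\Big| ,$$
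and let $Z_w$ be the same expression with $Q_w$ in place of $Q$.

We claim that $Z(u)=0$ exactly when $z$ is a permutation of $(1,3,\ldots,2N-1)$. Such a permutation clearly gives $Z=0$. Conversely, let $Z(u)=0$, and order the $z_i$ increasingly. The sums $D_l=\sum_{i\le l}(z_i-(2i-1))$ then satisfy $D_l\ge0$ and $D_N=0$. Summation by parts gives
$$0=\sum_i\big(z_i^2-(2i-1)^2\big)=-\sum_{l<N}D_l\,(z_{l+1}-z_l+2).$$
So all $D_l$ vanish, which proves the claim.

Thus $Z$ has exactly $N!$ zeros. Surround them by disjoint closed balls on which the coordinates $u_i$ are positive and distinct. By compactness, there is an $\varepsilon>0$ such that $Z\ge2\varepsilon$ on the boundary spheres. Fix $w$ so small that, on all these balls, $|Z_w-Z|<\varepsilon$ and the $n$ intervals are pairwise disjoint.

Suppose that a tree of depth $D$ computes $\overline M_m$ for pairwise disjoint intervals. We build a new tree with input $u$. It forms the intervals, runs the given tree, computes $Z_w$ from the output, and accepts if $Z_w<\varepsilon$. Before each division or square root, it checks that the operation is defined, and rejects otherwise.

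The new tree has depth $O(D+n)$. It accepts the center of every ball and rejects every point of the boundary spheres. Whatever it does outside the balls, its accepted set has at least $N!$ components. So $D+n=\Omega(n\log n)$. The theorem is proved.

**Proof of Theorem 5.** As was done for the variance in [4], we reduce from Partition, which is NP-hard [5]. Given positive integers $v_1,\ldots,v_N$ with sum $W$, this problem asks whether $\sum\pm v_i=0$ for some choice of signs.

Let $n=N\big(1+2^{m-1}-3(-1)^m\big)$, so that $n\ge6N$. Let $y\in\mathbb R^n$ consist, in this order, of $N$ entries $1$, $N$ entries $2$, $3N$ entries $-1$, and $n-5N$ zeros. Then
$$E(y)=0,\qquad M_{m-1}(y)=1,\qquad M_{m-2}(y)=\frac{1+2^{m-2}+3(-1)^m}{1+2^{m-1}-3(-1)^m}\le\frac43 .$$
Put $\kappa=2-M_{m-2}(y)\ge2/3$ and $\varepsilon=1/(100\cdot3^mn^2W^3)$. Take $\mathbf x_i=[1-\varepsilon v_i,\,1+\varepsilon v_i]$ for $i\le N$, and $\mathbf x_i=[y_i,y_i]$ for $i>N$.

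A point of the box has the form $x=y+\varepsilon u$, where $|u_i|\le v_i$ for $i\le N$ and $u_i=0$ for $i>N$. Let $\bar u=\frac1n\sum u_i$, so that $x_i-E=y_i+\varepsilon(u_i-\bar u)$.

In the binomial expansion of $nM_m$, the term linear in $\varepsilon$ is $m\varepsilon\big(\sum u_i-n\bar u\,M_{m-1}(y)\big)=0$. Therefore,
$$nM_m(x)=\sum_iy_i^m+\binom m2\varepsilon^2H(u)+r(u),\qquad H(u)=\sum_iu_i^2-\frac\kappa n\Big(\sum_iu_i\Big)^2 .$$
Since $|y_i|\le2$ and $\varepsilon|u_i-\bar u|\le2\varepsilon W\le1$, the remainder satisfies
$$|r(u)|\le n\,3^m(2\varepsilon W)^3<\frac{\varepsilon^2}{10n}.$$

If a partition exists, then $H(u)=\sum v_i^2$ for some $u$.

If no partition exists, we claim that $H(u)\le\sum v_i^2-1/(6n)$ for every $u$. Put $\Delta=\sum_{i\le N}(v_i-|u_i|)$. Since $v_i\ge1$, we have $\sum v_i^2-\sum u_i^2\ge\Delta$, which proves the claim when $\Delta\ge1/2$. Every signed sum of the $v_i$ is a nonzero integer, so $|\sum u_i|\ge1-\Delta$. When $\Delta<1/2$, the subtracted term in $H$ is therefore at least $\kappa/(4n)\ge1/(6n)$.

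Let $K=\sum y_i^m+\binom m2\varepsilon^2\sum v_i^2$. If a partition exists, then $n\overline M_m\ge K-\varepsilon^2/(10n)$. If none exists, then, since $\binom m2\ge3$,
$$n\overline M_m\le K-\frac{\varepsilon^2}{2n}+\frac{\varepsilon^2}{10n}.$$
The threshold $\theta=\frac1n\big(K-\varepsilon^2/(4n)\big)$ separates the two cases. All the numbers involved can be computed in polynomial time. For odd $m$, the substitution $x\to-x$ gives the statement about $\underline M_m$. The theorem is proved.
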